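\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\convP}{\overset{P}{\to}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A note on pooling local average treatment effects across many experiments with weak instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a single experiment, the score confidence set for the local average treatment effect is valid at every instrument strength and is asymptotically as short as the Wald interval when the instrument is strong. We ask whether both properties can be kept for a weighted sum of the effects in $J$ independent experiments, and how strong the instruments must then be. The Wald interval and the projection of the joint score set need first-stage $F$ statistics of order at least $J$. We give a closed-form interval, with no tuning parameters, whose coverage in the Gaussian limit model is at least nominal for every $J$ and all instrument strengths. It asymptotically has the length of the Wald interval as soon as the $J$ individual score sets are all bounded with probability tending to one, for which $F$ of about $2\log J$ is enough. We also find the exact threshold for the standardized first stages, which is $\sqrt{2\log J}+z_{1-\alpha}$. Below it no valid confidence set is bounded with probability tending to one, and above it the Wald length is attainable. The guarantees for our interval carry over to randomized experiments with estimated nuisances and covariances, with $J$ growing almost as fast as the size of each experiment.
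\end{abstract}

\section{Introduction}

Encouragement experiments are often run many times over. A platform offers the same promotion in dozens of markets, or a programme is evaluated at dozens of sites \citep{raudenbush}, and take-up is low in some of them. For example, \cite{smucler} analyse 22 experiments on one promotion and 40 on another, and in five of them the instrument is too weak for the score confidence set to be bounded. They treat the experiments one at a time. It is natural to also ask for the average effect of a promotion over its markets, or for the difference between the averages for two promotions. Both are weighted sums of local average treatment effects, with weights chosen by the analyst.

For one experiment there is a satisfactory method. The score confidence set, a descendant of the constructions of \cite{anderson} and \cite{fieller}, is uniformly valid under arbitrarily weak instruments \citep{ma}. \cite{smucler} show that at a fixed law it agrees, up to order $1/n$, with the Wald interval based on the doubly robust machine learning (DRML) estimator. They also show that it is bounded exactly when a first-stage test rejects. A sum of $J$ ratios has no such score to invert, and the obvious substitutes deteriorate quickly with $J$. Adding up Bonferroni score sets loses a factor of order $\sqrt{J\log J}$ in length when the experiments are alike. Projecting the joint score set \citep{taamouti} gives an unbounded set unless every first-stage $F$ statistic is at least a $\chi^2_J$ quantile. The Wald interval fails because the small biases of the $J$ ratios do not average out, while their noise does.

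The closest earlier work is on subvector inference. The subvector Anderson-Rubin test and its refinements \citep{gkmc,gkm,hoekstra} rely on a Kronecker covariance structure, which separate experiments do not have. Two-step methods \citep{chaudhuri,dandrews,iandrews} allow general covariances and can be efficient under strong identification, but their theory holds the number of parameters fixed. \cite{geometric} obtain finite-sample critical values for nonlinear hypotheses on a normal mean from a bound on curvature; for a given curvature these grow with the dimension. Work on many weak instruments or experiments \citep{ye,bibaut,tse} does let $J$ grow, but it targets a common coefficient or a slope across experiments, which can be learned even if some first stages vanish. To our knowledge, no interval for a weighted sum of unrestricted effects was known to be both uniformly valid and efficient as $J$ grows, and the instrument strength that this requires had not been determined.

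We make four contributions. First, we give a closed-form interval that is valid in the Gaussian limit model for every $J$, all weights, all covariance matrices and all instrument strengths. It is centred at the unbiased estimator of \cite{armstrong}. Its half-length is that of the Wald interval plus a correction which is a maximum, and not a sum, over the experiments. The proof rests on a dimension-free inequality that converts unbiased estimators into confidence sets with one degree of freedom. Second, we show that the interval asymptotically has the Wald length whenever all $J$ score sets are bounded with probability tending to one, and that this length cannot be improved uniformly. Third, we locate the boundary between this regime and one in which every valid set is unbounded with positive limiting probability, including the additive constant. Fourth, we transfer the guarantees for the interval to the semiparametric setting. The proofs are in the Appendix.

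\section{Setup}\label{sec:setup}

There are $J$ independent experiments. In experiment $j$ we observe $n_j$ independent copies of $O=(Y,A,Z,X)$ with law $P_j$, consisting of an outcome, a binary treatment, a binary instrument and covariates. For $\eta=(m,r,g)$ put
\begin{align*}
\psi_{a,\eta}&=\frac{2Z-1}{m(Z\mid X)}\{A-r(Z,X)\}+r(1,X)-r(0,X),\\
\psi_{b,\eta}&=\frac{2Z-1}{m(Z\mid X)}\{Y-g(Z,X)\}+g(1,X)-g(0,X).
\end{align*}
Let $\eta_j$ consist of $P_j(Z\mid X)$, $E_{P_j}(A\mid Z,X)$ and $E_{P_j}(Y\mid Z,X)$. The first stage is $\pi_j=E_{P_j}\psi_{a,\eta_j}$, and we let $\varphi_j=E_{P_j}\psi_{b,\eta_j}/\pi_j$. Under the assumptions of \cite{imbens}, $\pi_j>0$ is the share of compliers and $\varphi_j$ is the local average treatment effect. We assume throughout that $\pi_j>0$, with no lower bound. For given non-zero weights of either sign, the estimand is
$$
\tau=\sum_{j=1}^J w_j\varphi_j .
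$$

Let $U_j=(U_{j,a},U_{j,b})^\top$ be the sample mean of $(\psi_{a,\widehat\eta_j},\psi_{b,\widehat\eta_j})^\top$ in experiment $j$, where $\widehat\eta_j$ estimates $\eta_j$. Until Section \ref{sec:semi} we work in the \emph{Gaussian model}, in which
\begin{equation}\label{eq:model}
U_j\sim N\{(\pi_j,\pi_j\varphi_j)^\top,\Omega_j\},\qquad j=1,\dots,J,
\end{equation}
independently, with known positive definite $\Omega_j$ and unknown $\pi_j>0$ and $\varphi_j\in\R$. This is the usual limit model under weak instrument asymptotics \citep{staiger}.

It is convenient to standardize. Write $\Omega_j=L_jL_j^\top$, where
$$
L_j=\Omega_{j,aa}^{1/2}\begin{pmatrix}1&0\\ \gamma_j&\omega_j\end{pmatrix},\qquad
\gamma_j=\frac{\Omega_{j,ab}}{\Omega_{j,aa}},\qquad \omega_j=\frac{(\det\Omega_j)^{1/2}}{\Omega_{j,aa}}.
$$
Then $y_j=(t_j,e_j)^\top=L_j^{-1}U_j$ is normal with identity covariance and a mean that we denote by $\xi_j=(\mu_j,\nu_j)^\top$. Here $t_j$ is the first-stage $t$ statistic, $t_j^2$ is the first-stage $F$ statistic, and $\mu_j>0$ is the strength of the $j$th instrument. We have $\varphi_j=\gamma_j+\omega_j\nu_j/\mu_j$. The DRML estimator, its usual standard error, and the population version of the latter are
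$$
\widehat\varphi_j=\frac{U_{j,b}}{U_{j,a}}=\gamma_j+\omega_j\frac{e_j}{t_j},\qquad
\widehat s_j=\omega_j\frac{\|y_j\|}{t_j^2},\qquad s_j=\omega_j\frac{\|\xi_j\|}{\mu_j^2}.
$$
We use $\|\cdot\|$ for the Euclidean and operator norms, and $\phi$, $\Phi$ and $z_p$ for the standard normal density, distribution function and $p$ quantile. Fix $\alpha\in(0,1/2)$ and let $z=z_{1-\alpha/2}$. Put
$$
\widehat\tau=\sum_jw_j\widehat\varphi_j,\qquad \widehat s^{\,2}=\sum_jw_j^2\widehat s_j^{\,2},\qquad s^2=\sum_jw_j^2s_j^2 .
$$
The Wald interval is $W=[\widehat\tau-z\widehat s,\widehat\tau+z\widehat s]$. We call a confidence set \emph{valid} if it contains $\tau$ with probability at least $1-\alpha$ at every parameter of \eqref{eq:model}.

In this model, the score set for $\varphi_j$ with critical value $\rho$ is
\begin{equation}\label{eq:score}
\{\gamma_j+\omega_j\theta:\ (e_j-\theta t_j)^2\le\rho^2(1+\theta^2)\},
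\end{equation}
and it is bounded if and only if $|t_j|>\rho$.

\section{The pooled confidence interval}\label{sec:interval}

For $v>0$ and $a\in\R$ let
$$
M_v(a)=\int_0^\infty e^{-au-vu^2/2}\,du ,
$$
so that $M_1(a)=\{1-\Phi(a)\}/\phi(a)$. By Fubini's theorem, $EM_1(t_j)=1/\mu_j$. The estimator of \cite{armstrong} is
$$
\widetilde\varphi_j=\gamma_j+\omega_je_jM_1(t_j).
$$
It is unbiased for $\varphi_j$, but its variance is infinite. Let $\widetilde\tau=\sum_jw_j\widetilde\varphi_j$, and for $0<\rho<t_j$ let
$$
h_j(\rho)=|w_j|\,\widehat s_j\,\frac{t_j^2}{(t_j-\rho)^3}.
$$
We define the \emph{pooled interval} as
\begin{equation}\label{eq:C}
C=\begin{cases}
\widetilde\tau\pm\big\{z\,\widehat s+(1+z^2)\max_jh_j(z)\big\}&\text{if }\min_jt_j>z,\\[3pt]
\R&\text{otherwise.}
\end{cases}
\end{equation}
Thus $C$ is bounded exactly when all the estimated first stages are positive and all $J$ score sets of level $1-\alpha$ are bounded. The critical value is not adjusted for multiplicity.

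\begin{theorem}\label{theo:valid}
In the Gaussian model, $P(\tau\in C)\geq1-\alpha$ for every $J$, all weights, all covariance matrices and all parameter values.
\end{theorem}

A central limit theorem over experiments cannot give this result, since one weak experiment may dominate the sum. We use the following inequality instead. In it, $\nabla$ and $\nabla^2$ denote the gradient and Hessian in $x$, and $V\succeq0$ means that $V$ is positive semidefinite.

\begin{proposition}\label{prop:key}
Let $d\ge2$, $\xi\in\R^d$ and $\tau\in\R$. Let $f(\Gamma,x)$ be a smooth real function of a positive definite $d\times d$ matrix $\Gamma$ and of $x\in\R^d$. Assume that
\begin{enumerate}
\item[(a)] $\frac{d}{dh}f(\Gamma+hB,x)\big|_{h=0}=-\frac12\tr\{B\nabla^2f(\Gamma,x)\}$ for all $\Gamma$, $x$ and symmetric $B$;
\item[(b)] $\nabla f$ never vanishes;
\item[(c)] there are points $x_\varepsilon$ such that $f(\varepsilon I,x_\varepsilon)=\tau$ and $x_\varepsilon\to\xi$ as $\varepsilon\downarrow0$.
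\end{enumerate}
Let $y\sim N(\xi,I)$ and $\rho>0$. Then, with probability at least $2\Phi(\rho)-1$, there exist $x\in\R^d$ and $V\succeq0$ such that
$$
\|x-y\|<\rho,\qquad \tr V<1,\qquad f(I-V,x)=\tau .
$$
\end{proposition}

Assumption (a) is the differential equation satisfied by a family of estimators in which $f(\Gamma,\cdot)$ is unbiased for the same target when the noise has covariance $\Gamma$. The proposition says that the target is recovered exactly by moving the data a distance calibrated to one degree of freedom, and leaving uncorrected at most one of the $d$ units of noise variance. In our application $d=2J$, $f(I,y)=\widetilde\tau$, and the Hessian of $f$ is block diagonal. Moving the data changes $f$ by at most $z\widehat s+z^2\max_jh_j(z)$, and the uncorrected variance changes it by at most $\max_jh_j(z)$. This gives \eqref{eq:C}.

The proof of Proposition \ref{prop:key} adapts two ideas from the theory of mean curvature flow. One is that the distance to a surface moving by mean curvature is a supersolution of the heat equation away from the surface \citep{evans}. The other is the representation of this flow by a diffusion from which one direction has been removed \citep{soner}. \cite{klartag} proves a Gaussian tube inequality of a similar form for complex-analytic sets.

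\section{Asymptotic behaviour of the pooled interval}\label{sec:asymp}

Suppose first that $J$ and the laws are fixed and that each $\Omega_j$ is of order $1/n$. Since $0\le 1/t-M_1(t)\le t^{-3}$ for $t>0$, we have $|\widetilde\varphi_j-\widehat\varphi_j|\le\widehat s_j/t_j$ when $t_j>0$. Both $\widehat s_j/t_j$ and $h_j(z)$ are $O_P(1/n)$. Hence the endpoints of $C$ and $W$ differ by $O_P(1/n)$, as in Theorem 1 of \cite{smucler}.

Next we consider arbitrary sequences of problems, along which $J$, the weights, the covariance matrices and the parameters may all change. We omit the index of the sequence.

\begin{theorem}\label{theo:length}
In the Gaussian model, assume that
\begin{equation}\label{eq:allbounded}
\sum_{j=1}^J\Phi(z-\mu_j)\to0 .
\end{equation}
Then $\widehat s/s\convP1$ and $\diam(C)/(2zs)\convP1$. In particular, this holds if $J\to\infty$ and $\min_j\mu_j\geq\sqrt{2\log J}+z$.
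\end{theorem}

Condition \eqref{eq:allbounded} says precisely that $P(\min_jt_j>z)\to1$. So $C$ has the Wald length whenever it is bounded with probability tending to one. Nothing is required of the weights, or of the sizes or similarity of the effects. The constant $2z$ is the best one for which such a statement can hold.

\begin{proposition}\label{prop:constant}
Fix a sequence of values of $J$, weights, covariance matrices and strengths with $\min_j\mu_j\to\infty$. Let $C'$ be valid and $z'<z$. Then there is a sequence of effects $(\varphi_j)_{j\le J}$ along which $P\{\diam(C')\le2z's\}$ does not tend to one.
\end{proposition}

Although $C$ and $W$ have asymptotically the same length, they can be far apart when there are many experiments.

\begin{corollary}\label{coro:wald}
Let $w_j=1/J$, and let the experiments have a common covariance matrix and a common mean $\xi_j=(\mu,\kappa\mu)^\top$, with $\kappa\neq0$ fixed. If $\mu-\sqrt{2\log J}\to\infty$ and $\mu^2/J\to0$, then $P(\tau\in W)\to0$.
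\end{corollary}

The assumption $\kappa\ne0$ means that $U_{j,b}-\varphi_jU_{j,a}$ is correlated with $U_{j,a}$, as is typical when treatment is endogenous. In this corollary every instrument is strong in the usual sense, and each of the $J$ separate Wald intervals has asymptotically correct coverage.

\section{The instrument strength needed for pooling}\label{sec:threshold}

We now show that the term $\sqrt{2\log J}$ is unavoidable, and we identify the constant that follows it.

\begin{theorem}\label{theo:threshold}
Consider the Gaussian model with $J\to\infty$, and fix $c\in\R$.
\begin{enumerate}
\item[(i)] If $\max_j\mu_j\le\sqrt{2\log J}+c$, then every valid confidence set $C'$ satisfies
$$
\limsup P(C'\text{ is bounded})\le\frac{\alpha}{\Phi(-c)} .
$$
This bound is less than one if $c<z_{1-\alpha}$, and it tends to $\alpha$ as $c\to-\infty$.
\item[(ii)] If $c>z_{1-\alpha}$, there is a valid interval $C^*$ such that $\diam(C^*)/(2zs)\convP1$ along every sequence with $\min_j\mu_j\geq\sqrt{2\log J}+c$.
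\end{enumerate}
\end{theorem}

For equally strong experiments there is therefore no range of strengths in which $\tau$ can be reliably bounded, but only inefficiently. If $\mu_j^2=(2-\varepsilon)\log J$, every valid set is unbounded with probability at least $1-\alpha-o(1)$. If $\mu_j^2=(2+\varepsilon)\log J$, the pooled interval has the Wald length.

Part (i) combines the argument of \cite{gleser} and \cite{dufour} with the classical calculation for detecting one shifted coordinate among many \citep{ingster}. To bound $\tau$ one must rule out that some first stage is zero, and below the threshold a single zero is hidden among the smallest of the other statistics. The interval $C^*$ is a modification of $C$, constructed in the Appendix. Its only purpose is to close the gap between $z_{1-\alpha/2}$ and $z_{1-\alpha}$, and we recommend $C$ in practice. Like the impossibility results for a single experiment, part (i) concerns a model with unrestricted effects. It does not apply if a known bound on the $\varphi_j$ is imposed.

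\section{Estimated nuisances and covariances}\label{sec:semi}

We return to the semiparametric setting. Let $\widehat\Omega_j$ be $1/n_j$ times the empirical covariance matrix of $(\psi_{a,\widehat\eta_j},\psi_{b,\widehat\eta_j})^\top$. Let $\widehat C$ be the interval \eqref{eq:C} computed from the $U_j$, with $\widehat\Omega_j$ in place of $\Omega_j$. We again consider a sequence of problems, along which $J$, the weights and the laws may change.

\begin{condition}\label{cond:coupling}
There are non-random positive definite matrices $\Omega_j$ and, possibly on an extended probability space, vectors $U_1^\circ,\dots,U_J^\circ$ that follow the Gaussian model \eqref{eq:model}, such that
$$
\sum_{j=1}^J\|\Omega_j^{-1/2}(U_j-U_j^\circ)\|^2+\sum_{j=1}^J\|\Omega_j^{-1/2}\widehat\Omega_j\Omega_j^{-1/2}-I\|^2\convP0 .
$$
\end{condition}

\begin{theorem}\label{theo:semi}
Under Condition \ref{cond:coupling}, $\liminf P(\tau\in\widehat C)\geq1-\alpha$. If also $\sum_j\Phi(z+\varepsilon-\mu_j)\to0$ for some $\varepsilon>0$, then $\diam(\widehat C)/(2zs)\convP1$.
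\end{theorem}

Condition \ref{cond:coupling} does not restrict the strength of the instruments. If it holds along every sequence of laws in a model, then $\widehat C$ is uniformly asymptotically valid over that model. For fixed $J$, Strassen's coupling theorem shows that it follows from asymptotic normality of the $U_j$ and consistency of the covariance estimates, which are the standard conclusions for cross-fitted doubly robust estimators \citep{chernozhukov,ma}. For growing $J$ we have the following sufficient condition in randomized experiments.

\begin{proposition}\label{prop:primitive}
Suppose that each $\widehat\eta_j$ uses the true $P_j(Z\mid X)$, and that its other components are fitted on independent data, on which we condition. Let $\Sigma_j$ be the covariance matrix of $\psi_j=(\psi_{a,\widehat\eta_j},\psi_{b,\widehat\eta_j})^\top$ under $P_j$. Assume that $\Sigma_j$ is invertible, that $\|\Sigma_j^{-1/2}(\psi_j-E_{P_j}\psi_j)\|\le B_j$ almost surely, and that
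$$
\sum_{j=1}^J\frac{B_j^2(1+\log n_j)^2}{n_j}\to0 .
$$
Then Condition \ref{cond:coupling} holds with $\Omega_j=\Sigma_j/n_j$.
\end{proposition}

With bounded $B_j$ and $n_j=n$, this allows $J=o(n/\log^2n)$. The fitted regressions need not be consistent. Their quality affects only the matrices $\Omega_j$.

\section{A numerical illustration}\label{sec:numerical}

We evaluate the formulas for $J=40$ experiments with equal weights, equal standard errors and a common observed first-stage statistic $t>0$, taking $\alpha=0.05$. No simulation is involved. The length of $C$ relative to that of $W$ is
$$
1+\frac{1+z^2}{z\sqrt J}\,\frac{t^2}{(t-z)^3}.
$$
For comparison, when the score set \eqref{eq:score} is bounded, its length is $2\rho\,\omega_j(\|y_j\|^2-\rho^2)^{1/2}/(t_j^2-\rho^2)\geq2\rho\widehat s_j$. The Bonferroni interval averages these sets with $\rho=z_{1-\alpha/(2J)}$. The projection of the joint score set contains their average with $\rho^2=\chi^2_{J,1-\alpha}/J$, and is unbounded if $t^2<\chi^2_{J,1-\alpha}\approx55.8$. This gives the following lengths relative to $W$.

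\begin{center}
\begin{tabular}{lcccc}
\hline
First-stage $F=t^2$&16&36&100&400\\
\hline
Pooled interval&1.74&1.21&1.08&1.03\\
Projected score set&$\infty$&$\infty$&$>3.8$&$>3.8$\\
Bonferroni score sets&$>10$&$>10$&$>10$&$>10$\\
\hline
\end{tabular}
\end{center}

The squared strength $(\sqrt{2\log J}+z)^2$ appearing in Theorem \ref{theo:length} is about 22 for $J=40$ and about 32 for $J=1000$.

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Let
$$
H=\{x:\ f(I-V,x)=\tau\text{ for some }V\succeq0\text{ with }\tr V<1\}.
$$
We must show that $P\{\dist(y,H)<\rho\}\geq2\Phi(\rho)-1$. In the rest of this proof $y$ denotes a point of $\R^d$ and $t\in[0,1]$ is a time variable.

Let $\chi:\R\to[0,1]$ be smooth, even, non-increasing on $[0,\infty)$, zero outside $(-\rho,\rho)$ and not identically zero. With $N\sim N(0,I_d)$, define
$$
u(t,y)=E\chi\{\dist(y+\sqrt{1-t}\,N,H)\},\qquad q(t,p)=E\chi(p+\sqrt{1-t}\,N_1),
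$$
where $u=0$ if $H$ is empty. Both functions are continuous and take values in $[0,1]$. For $t<1$ they are smooth and satisfy
$$
\partial_tu+\tfrac12\tr\nabla^2u=0,\qquad \partial_tq+\tfrac12\partial_p^2q=0 .
$$
The function $q$ is even in $p$ and tends to zero as $|p|\to\infty$, uniformly in $t$. For $t<1$ and $p>0$, writing $\phi_{1-t}$ for the $N(0,1-t)$ density,
$$
\partial_pq(t,p)=\int_0^\infty\chi'(v)\{\phi_{1-t}(v-p)-\phi_{1-t}(v+p)\}\,dv<0 .
$$

Fix $\varepsilon\in(0,1)$ and $\delta>0$. Let $\bar u(t,y)=u(t,y)+\delta\{\|y\|^2+(d+1)(1-t)\}$, so that $\partial_t\bar u+\frac12\tr\nabla^2\bar u=-\delta$. Let
$$
K=\{(t,V,x):\ \varepsilon\le t\le1,\ V\succeq0,\ \tr V\le t-\varepsilon,\ f(tI-V,x)=\tau\}.
$$
This set is closed, because $tI-V\succeq\varepsilon I$ on it. We claim that
\begin{equation}\label{eq:comparison}
D(t,V,x,y):=\bar u(t,y)-q(t,\|y-x\|)\geq0\quad\text{on }K\times\R^d .
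\end{equation}

Suppose not. On any set where $D$ is at most a negative constant, $\delta\|y\|^2\le1$ and $\|y-x\|$ is bounded. So $D$ attains a negative minimum, at a point $(t,V,x,y)$. We have $t<1$, since $t=1$ would give $x\in H$ and hence $u(1,y)\geq\chi(\|y-x\|)=q(1,\|y-x\|)$.

Put $\Gamma=tI-V$, $\nn=\nabla f(\Gamma,x)/\|\nabla f(\Gamma,x)\|$ and $\Pi=I-\nn\nn^\top$. As $q(t,\cdot)$ is strictly decreasing on $[0,\infty)$, the point $x$ is a nearest point to $y$ on the smooth hypersurface $\{f(\Gamma,\cdot)=\tau\}$. Thus $y=x+p\nn$ for some $p\in\R$. We consider two variations.

First, move only $y$, along $\nn$. Since $q$ is even, the smooth function $p'\mapsto\bar u(t,x+p'\nn)-q(t,p')$ is minimized at $p$. Therefore
\begin{equation}\label{eq:normal}
\nn^\top\nabla^2\bar u(t,y)\,\nn-\partial_p^2q(t,p)\geq0 .
\end{equation}

Second, let $\zeta$ be the sum of the vectors of an orthonormal basis of $\nn^\perp$, multiplied by independent random signs. It takes finitely many values, has mean zero and has covariance $\Pi$. By (b) and the implicit function theorem, for each value of $\zeta$ there is a smooth function $\beta(h)$, defined for small $h$ and with $\beta(0)=0$, such that
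$$
f\{\Gamma+h^2\Pi,\ x+h\zeta+\beta(h)\nn\}=\tau .
$$
Differentiating twice and using (a) and $\zeta\perp\nn$, we obtain
$$
\beta(h)=\frac{h^2}{2\|\nabla f\|}\{\tr(\Pi\nabla^2f)-\zeta^\top\nabla^2f\,\zeta\}+o(h^2),
$$
with the derivatives evaluated at $(\Gamma,x)$. So $\beta(h)=O(h^2)$ and $E\beta(h)=o(h^2)$. Now $(t+h^2)I-(V+h^2\nn\nn^\top)=\Gamma+h^2\Pi$, and hence for small $h$
$$
\big(t+h^2,\ V+h^2\nn\nn^\top,\ x+h\zeta+\beta(h)\nn\big)\in K .
$$
Evaluate $D$ at this point and at $y+h\zeta+\beta(h)\nn$, which leaves $y-x$ unchanged. The value is at least the minimum. Averaging over $\zeta$, dividing the increment by $h^2$ and letting $h\to0$ gives
\begin{equation}\label{eq:tangent}
\partial_t\bar u(t,y)+\tfrac12\tr\{\Pi\nabla^2\bar u(t,y)\}-\partial_tq(t,p)\geq0 .
\end{equation}
Adding one half of \eqref{eq:normal} to \eqref{eq:tangent} yields $-\delta\geq0$, a contradiction. This proves \eqref{eq:comparison}.

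By (c), $(\varepsilon,0,x_\varepsilon)\in K$. Taking $y=x_\varepsilon$ in \eqref{eq:comparison} and letting $\delta\downarrow0$ gives $u(\varepsilon,x_\varepsilon)\geq q(\varepsilon,0)$. Letting $\varepsilon\downarrow0$ gives
$$
P\{\dist(\xi+N,H)<\rho\}\geq u(0,\xi)\geq q(0,0)=E\chi(N_1).
$$
Finally, let $\chi$ increase to the indicator of $(-\rho,\rho)$.
\end{proof}

We now define the function to which Proposition \ref{prop:key} is applied. Let $d=2J$, and let $y$ and $\xi$ stack the $y_j$ and the $\xi_j$. Write $x_j=(a_j,b_j)^\top$ for the $j$th block of $x\in\R^{2J}$, and $\Gamma_j$ for the $j$th diagonal $2\times2$ block of $\Gamma$. With $\lambda_j=w_j\omega_j$, set
\begin{equation}\label{eq:f}
f(\Gamma,x)=\sum_jw_j\gamma_j+\sum_j\lambda_j\big\{b_jM_{\Gamma_{j,11}}(a_j)-\Gamma_{j,12}M'_{\Gamma_{j,11}}(a_j)\big\},
\end{equation}
where primes denote derivatives in $a$. Then $f(I,y)=\widetilde\tau$. Differentiation under the integral sign gives
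\begin{equation}\label{eq:M}
\partial_vM_v=-\tfrac12M_v'',\qquad |M_v^{(k)}(a)|\le k!/a^{k+1}\quad\text{for }a>0 .
\end{equation}

\begin{lemma}\label{lemma:f}
The function \eqref{eq:f} satisfies assumptions (a)--(c) of Proposition \ref{prop:key}.
\end{lemma}
\begin{proof}
The Hessian of $f$ is block diagonal and $\partial_{b_j}^2f=0$. By \eqref{eq:M}, the derivative of $f$ in $\Gamma_{j,11}$ is $-\frac12\partial_{a_j}^2f$. Its derivative in the common value of $\Gamma_{j,12}$ and $\Gamma_{j,21}$ is $-\lambda_jM'_{\Gamma_{j,11}}(a_j)=-\partial_{a_j}\partial_{b_j}f$. No other entry of $\Gamma$ appears in $f$, so (a) holds. Assumption (b) holds because $\partial_{b_1}f=\lambda_1M_{\Gamma_{1,11}}(a_1)\neq0$. For (c), take $x_\varepsilon$ with blocks $(\mu_j,\nu_j/\{\mu_jM_\varepsilon(\mu_j)\})^\top$ and note that $M_\varepsilon(\mu_j)\to1/\mu_j$.
\end{proof}

\begin{lemma}\label{lemma:taylor}
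If $0<\rho<\min_jt_j$, $\|x-y\|\le\rho$ and $\Gamma$ is positive definite, then
$$
|f(\Gamma,x)-\widetilde\tau|\le\rho\,\widehat s+\rho^2\max_jh_j(\rho)+\sum_jh_j(\rho)\|\Gamma_j-I\| .
$$
\end{lemma}
\begin{proof}
We have $a_j\geq t_j-\rho>0$. Decompose $y_j$ into its projection on the line through $x_j$ and a remainder, whose norm is at most $\rho$. Taking first coordinates gives $t_j\le\|y_j\|a_j/\|x_j\|+\rho$. It follows that, throughout the ball $\|x-y\|\le\rho$,
\begin{equation}\label{eq:h}
|\lambda_j|\frac{\|x_j\|}{a_j^3}\le|\lambda_j|\frac{\|y_j\|}{(t_j-\rho)^3}=h_j(\rho).
\end{equation}
By \eqref{eq:M}, $\|\nabla f(I,y)\|^2\le\sum_j\lambda_j^2(e_j^2t_j^{-4}+t_j^{-2})=\widehat s^{\,2}$. The $j$th block of $\nabla^2f(I,x)$ is
$$
\lambda_j\begin{pmatrix}b_jM_1''(a_j)&M_1'(a_j)\\ M_1'(a_j)&0\end{pmatrix}.
$$
Its norm is at most $2|\lambda_j|\{b_j^2M_1''(a_j)^2/4+M_1'(a_j)^2\}^{1/2}$, which is at most $2h_j(\rho)$ by \eqref{eq:M} and \eqref{eq:h}. Taylor's theorem then gives
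$$
|f(I,x)-f(I,y)|\le\rho\widehat s+\rho^2\max_jh_j(\rho).
$$
Next, \eqref{eq:M} implies $|M_v(a)-M_1(a)|\le|v-1|/a^3$ for $a>0$. Hence
$$
|f(\Gamma,x)-f(I,x)|\le\sum_j\frac{|\lambda_j|}{a_j^3}\big\{|b_j|\,|\Gamma_{j,11}-1|+a_j|\Gamma_{j,12}|\big\}\le\sum_jh_j(\rho)\|\Gamma_j-I\|,
$$
by the Cauchy-Schwarz inequality and \eqref{eq:h}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:valid}]
By Proposition \ref{prop:key} and Lemma \ref{lemma:f}, with probability at least $1-\alpha$ we have $\tau=f(I-V,x)$ for some $x$ and $V\succeq0$ with $\|x-y\|<z$ and $\tr V<1$. Consider this event. If $\min_jt_j\le z$, then $C=\R$. Otherwise, since $\sum_j\|V_j\|\le\tr V<1$, Lemma \ref{lemma:taylor} gives $|\tau-\widetilde\tau|\le z\widehat s+(z^2+1)\max_jh_j(z)$. In both cases $\tau\in C$.
\end{proof}

For the results on length we need one more lemma.

\begin{lemma}\label{lemma:moments}
As $\mu_j\to\infty$, uniformly in $\nu_j$, $w_j$, $\Omega_j$ and in $\rho$ in a compact subset of $(0,\infty)$,
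$$
E\left[\left|\frac{\widehat s_j^{\,2}}{s_j^2}-1\right|1\{t_j>\rho\}\right]\to0,\qquad
E\left[\frac{h_j(\rho)^2}{w_j^2s_j^2}\,1\{t_j>\rho+1/\mu_j\}\right]\to0 .
$$
\end{lemma}
\begin{proof}
Let $N_j=y_j-\xi_j$ and $R_j=\|y_j\|/\|\xi_j\|$, so that $|R_j-1|\le\|N_j\|/\mu_j$. We have
$$
\frac{\widehat s_j}{s_j}=R_j\frac{\mu_j^2}{t_j^2},\qquad\frac{h_j(\rho)}{|w_j|s_j}=R_j\frac{\mu_j^2}{(t_j-\rho)^3}.
$$
On the event $\|N_j\|^2\le\mu_j$ these ratios are $1+O(\mu_j^{-1/2})$ and $O(1/\mu_j)$, respectively. The complement has probability $e^{-\mu_j/2}$. On the events in the two indicators, the ratios are at most $R_j\mu_j^2/\rho^2$ and $R_j\mu_j^5$, respectively. As $ER_j^4$ is bounded, the Cauchy-Schwarz inequality shows that the complement contributes $O(\mu_j^{10}e^{-\mu_j/4})$ to each expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:length}]
Condition \eqref{eq:allbounded} implies $\min_j\mu_j\to\infty$. The ratio $\Phi(z+1/\mu-\mu)/\Phi(z-\mu)$ tends to $\exp(1)$ as $\mu\to\infty$. So, by a union bound, the event $G=\{t_j>z+1/\mu_j\text{ for all }j\}$ has probability tending to one. Multiplying the bounds in Lemma \ref{lemma:moments} by $w_j^2s_j^2$ and summing over $j$, we get
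$$
E\big(|\widehat s^{\,2}-s^2|1_G\big)=o(s^2),\qquad E\Big\{\sum_jh_j(z)^21_G\Big\}=o(s^2).
$$
By Markov's inequality, $\widehat s/s\convP1$ and $\max_jh_j(z)/s\convP0$, which proves the first claim. The second follows from $J\Phi(-\sqrt{2\log J})\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:constant}]
Fix a positive $\rho\in(z',z)$ and an integer $k$. Let $s_0^2=\sum_j\lambda_j^2/\mu_j^2$. For $i=1,\dots,k$, let $P^{(i)}$ be the law with $\nu_j=2i\rho\lambda_j/(\mu_js_0)$ for all $j$. The corresponding means $\xi$ lie on a line, with spacing $2\rho$, and the corresponding targets $\tau^{(i)}$ have spacing $2\rho s_0$. Since $|\nu_j|\le2k\rho$ and $\min_j\mu_j\to\infty$, we have $s/s_0\to1$ under each $P^{(i)}$.

The events $G_i=\{\tau^{(i)}\in C',\ \diam(C')<2\rho s_0\}$ are disjoint. Bounding each of the $k$ densities by their maximum,
$$
\sum_{i=1}^kP^{(i)}(G_i)\le\int\max_{i\le k}\phi(u-2i\rho)\,du\le k\{2\Phi(\rho)-1\}+1 .
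$$
If the proposition were false, validity would give $\liminf P^{(i)}(G_i)\geq1-\alpha$ for each $i$. As $2\Phi(\rho)-1<1-\alpha$, this contradicts the display for large $k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:wald}]
Write $\omega$ for the common value of the $\omega_j$. Then $s=\omega(1+\kappa^2)^{1/2}/(\mu\sqrt J)$ and
$$
\widehat\tau-\widetilde\tau=\frac{\omega}{J}\sum_je_j\{1/t_j-M_1(t_j)\}.
$$
For $t>0$, the quantity $t^3\{1/t-M_1(t)\}$ lies in $[0,1]$, and it tends to one as $t\to\infty$. Splitting the expectation as in Lemma \ref{lemma:moments} shows that $\mu^2e_j\{1/t_j-M_1(t_j)\}1\{t_j>z\}\to\kappa$ in $L^1$. Since $P(\min_jt_j>z)\to1$, it follows that $\widehat\tau-\widetilde\tau=\omega\mu^{-2}\{\kappa+o_P(1)\}$. As $\sqrt J/\mu\to\infty$, we obtain $|\widehat\tau-\widetilde\tau|/s\to\infty$ in probability.

On the other hand, \eqref{eq:allbounded} holds for every $z$. Applying Theorems \ref{theo:valid} and \ref{theo:length} at every level gives $\widetilde\tau-\tau=O_P(s)$ and $\widehat s/s\convP1$. Thus $|\widehat\tau-\tau|/\widehat s\to\infty$ in probability.
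\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:threshold}]
Write $\ell=\sqrt{2\log J}$.

\emph{Part (i).} Let $Q_j$ be the law of $y$ obtained by replacing $\mu_j$ with zero. It is the limit in total variation, as $\varepsilon\downarrow0$, of the laws in which $(\mu_j,\nu_j)$ is replaced with $(\varepsilon^2,\nu_j+\varepsilon)$. Along these laws $|\tau|\to\infty$. Validity therefore gives $Q_j(C'\subset[-B,B])\le\alpha$ for every $B$, and so $Q_j(C'\text{ is bounded})\le\alpha$.

The variables $T_j=\mu_j-t_j$ are independent and standard normal under $P$, and $dQ_j/dP=\exp(\mu_jT_j-\mu_j^2/2)$. Let
$$
\Lambda=\frac1J\sum_j\exp(\mu_jT_j-\mu_j^2/2)\,1\{T_j\le\ell\}.
$$
Then
\begin{equation}\label{eq:lower}
\alpha\geq E\big[\Lambda1\{C'\text{ is bounded}\}\big]\geq E(\Lambda)\,P(C'\text{ is bounded})-\mathrm{var}(\Lambda)^{1/2}.
\end{equation}
We have $E\Lambda=J^{-1}\sum_j\Phi(\ell-\mu_j)\geq\Phi(-c)$ and
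$$
\mathrm{var}(\Lambda)\le\max_jJ^{-1}e^{\mu_j^2}\Phi(\ell-2\mu_j).
$$
If $\mu_j\le2\ell/3$, the $j$th term in this maximum is at most $J^{-1/9}$. Otherwise $2\mu_j-\ell>\ell/3$, and the inequality $\Phi(-u)\le\phi(u)/u$ bounds the term by $3e^{-(\mu_j-\ell)^2}/\ell$. Hence $\mathrm{var}(\Lambda)\to0$, and (i) follows from \eqref{eq:lower}.

\emph{Part (ii), construction.} Let $\varepsilon=c-z_{1-\alpha}>0$. For the finitely many $J$ with $\ell<2$ or $e^{-\ell\varepsilon/2}>1/2$, take $C^*=C$. For the others, let
$$
M_v^*(a)=\int_0^\ell e^{-au-vu^2/2}\,du,\qquad v\geq0,
$$
and let $f^*$ be \eqref{eq:f} with $M^*$ in place of $M$. The function $M^*$ also satisfies \eqref{eq:M}, so $f^*$ satisfies (a) and (b) as in Lemma \ref{lemma:f}. Let $K_0=\sup_{\mu>0}\mu^2e^{-3\mu^2/4}/\Phi(-\mu)$, which is finite, and put
$$
\Delta=\{\ell^2/J+K_0e^{-\ell\varepsilon/4}\log(1/\alpha)\}^{1/2},\qquad\rho=z+\Delta .
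$$
Note that $\Delta\to0$. Define
$$
h_j^*=\begin{cases}h_j(\rho)&\text{if }t_j>\rho+1,\\ |\lambda_j|(|e_j|+\rho+1)\ell^3e^{\rho\ell}&\text{otherwise.}\end{cases}
$$
Let $C^*=f^*(I,y)\pm\{\rho\widehat s+(1+\rho^2)\max_jh_j^*\}$ if $\min_jt_j>c$, and let $C^*=\R$ otherwise.

\emph{Part (ii), validity.} We may assume $P(\min_jt_j>c)=\prod_j\Phi(\mu_j-c)>\alpha$, as otherwise there is nothing to prove. This implies that $\mu_j>\varepsilon$ for every $j$ and that $\sum_j\Phi(c-\mu_j)\le\log(1/\alpha)$.

Since $M_0^*(a)=(1-e^{-\ell a})/a$, we have $M_0^*(\mu_j/2)\geq1/\mu_j>M_0^*(\mu_j)$. So there is $\mu_j^*\in[\mu_j/2,\mu_j)$ with $M_0^*(\mu_j^*)=1/\mu_j$, and
$$
(\mu_j-\mu_j^*)^2=\mu_j^2e^{-2\ell\mu_j^*}\le\mu_j^2e^{-\ell\mu_j}.
$$
If $\mu_j>\ell$, the right side is at most $\ell^2e^{-\ell^2}=\ell^2/J^2$. If $\mu_j\le\ell$, then $\ell\mu_j\geq\ell\varepsilon/4+3\mu_j^2/4$, so the right side is at most $K_0e^{-\ell\varepsilon/4}\Phi(c-\mu_j)$. Summing over $j$, the point $\xi^*$ with blocks $(\mu_j^*,\nu_j)^\top$ satisfies $\|\xi^*-\xi\|\le\Delta$.

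The points with blocks $(\mu_j^*,\nu_j/\{\mu_jM_v^*(\mu_j^*)\})^\top$, $v\downarrow0$, show that $f^*$ satisfies (c) at $\xi^*$ with the true value of $\tau$. Apply Proposition \ref{prop:key} to $y-\xi+\xi^*$, with radius $z$. With probability at least $1-\alpha$, we get $\tau=f^*(I-V,x)$ with $\|x-y\|<\rho$, $V\succeq0$ and $\tr V<1$.

It remains to check that, when $\min_jt_j>c$, Lemma \ref{lemma:taylor} holds with $f^*$, $f^*(I,y)$ and $h_j^*$ in place of $f$, $\widetilde\tau$ and $h_j(\rho)$. The gradient bound is unchanged because $c>0$. The bounds for the blocks with $t_j>\rho+1$ are also unchanged. For any other block we have $a_j\geq-\rho$ and $|b_j|\le|e_j|+\rho$, and the first two derivatives of $M_v^*$ at $a_j$ are at most $\ell^3e^{\rho\ell}$ in absolute value. So its Hessian block has norm at most $h_j^*$, and it contributes at most $h_j^*\|\Gamma_j-I\|$ to $|f^*(\Gamma,x)-f^*(I,x)|$. Validity now follows as in Theorem \ref{theo:valid}.

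\emph{Part (ii), length.} If $\min_j\mu_j\geq\ell+c$, then $P(\min_jt_j\le c)\le J\Phi(-\ell)\to0$. As in the proof of Theorem \ref{theo:length}, Lemma \ref{lemma:moments} gives $\widehat s/s\convP1$ and $\sum_j(h_j^*)^21\{t_j>\rho+1\}=o_P(s^2)$. For the remaining terms, note that $e_j$ and $t_j$ are independent, $\lambda_j^2(1+\nu_j^2)\le w_j^2s_j^2\mu_j^4$, and $\ell\le\mu_j$. Hence, for a constant $K_1$,
$$
E\big[(h_j^*)^21\{t_j\le\rho+1\}\big]\le K_1w_j^2s_j^2\,\mu_j^{10}e^{2\rho\mu_j}\Phi(\rho+1-\mu_j)=o(w_j^2s_j^2),
$$
uniformly in $j$. Thus $\max_jh_j^*=o_P(s)$. Since $\rho\to z$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:semi}]
Quantities computed from $(U_j^\circ,\Omega_j)$ carry the superscript $\circ$. The symbols $L_j$, $y$, $t_j$, $\omega_j$, $\widehat s_j$, $\widehat s$, $h_j$, $\widetilde\tau$ and $f$ without it refer to $(U_j,\widehat\Omega_j)$. Let $L$ and $L^\circ$ be the block diagonal matrices with blocks $L_j$ and $L_j^\circ$.

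We first relate $f$ and $f^\circ$. Let $f_0$ be \eqref{eq:f} with $\gamma_j=0$ and $\lambda_j=w_j$. For $k,v>0$ we have
$$
M_{k^2v}(ka)=M_v(a)/k,\qquad M'_{k^2v}(ka)=M_v'(a)/k^2,\qquad aM_v(a)-vM_v'(a)=1 .
$$
Substituting these identities gives $f(\Gamma,x)=f_0(L\Gamma L^\top,Lx)$, and likewise for $f^\circ$ and $L^\circ$. With $R=L^{-1}L^\circ$ we therefore have
$$
f^\circ(\Gamma,x)=f(R\Gamma R^\top,Rx).
$$
By Condition \ref{cond:coupling}, the blocks $S_j$ of $RR^\top-I$ satisfy $\sum_j\|S_j\|^2\convP0$. In particular $\|R\|\convP1$. The same condition gives $\|Ry^\circ-y\|\convP0$.

Fix $0<\rho_1<\rho<z$. By Proposition \ref{prop:key}, with probability at least $2\Phi(\rho_1)-1$ there are $x$ and $V\succeq0$ with $\|x-y^\circ\|<\rho_1$, $\tr V<1$ and
$$
\tau=f^\circ(I-V,x)=f(RR^\top-RVR^\top,Rx).
$$
Here $\tr(RVR^\top)\le\|R\|^2$. Also $\|Rx-y\|\le\|R\|\rho_1+\|Ry^\circ-y\|$, and this bound is at most $\rho$ with probability tending to one. When $\min_jt_j>z$, Lemma \ref{lemma:taylor} then gives
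$$
|\tau-\widetilde\tau|\le\rho\widehat s+(\rho^2+\|R\|^2)\max_jh_j(\rho)+\Big\{\sum_jh_j(\rho)^2\Big\}^{1/2}\Big\{\sum_j\|S_j\|^2\Big\}^{1/2}.
$$
For $t_j>z$ we have both $h_j(\rho)\le h_j(z)$ and $h_j(\rho)\le|w_j|\widehat s_jz^2/(z-\rho)^3$. So the right side is at most
$$
\{\rho+o_P(1)\}\widehat s+\{\rho^2+1+o_P(1)\}\max_jh_j(z).
$$
As $\rho<z$, we conclude that $\liminf P(\tau\in\widehat C)\geq2\Phi(\rho_1)-1$. Letting $\rho_1\uparrow z$ proves the first claim.

Under the additional assumption, $\min_jt_j^\circ>z+\varepsilon$ with probability tending to one. Condition \ref{cond:coupling} then implies that the ratios $t_j/t_j^\circ$, $(t_j-z)/(t_j^\circ-z)$, $\|y_j\|/\|y_j^\circ\|$ and $\omega_j/\omega_j^\circ$ tend to one in probability, uniformly in $j$. The same follows for $\widehat s_j/\widehat s_j^{\,\circ}$ and $h_j(z)/h_j^\circ(z)$. Hence $\diam(\widehat C)/\diam(C^\circ)\convP1$, and Theorem \ref{theo:length} gives the second claim.
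\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:primitive}]
Because the true assignment probabilities are used, $E_{P_j}\psi_j=(\pi_j,\pi_j\varphi_j)^\top$. Thus $\Omega_j^{-1/2}(U_j-E_{P_j}\psi_j)$ is $n_j^{-1/2}$ times a sum of $n_j$ independent copies of $\zeta_j=\Sigma_j^{-1/2}(\psi_j-E_{P_j}\psi_j)$.

We use Theorem 1.1 of \cite{zhai}. It states that, for independent centred vectors in $\R^d$ with a common covariance and with norm at most $B$, the quadratic Wasserstein distance between $n^{-1/2}$ times the sum of $n$ of them and the normal law with the same mean and covariance is at most $5\sqrt d\,B(1+\log n)/\sqrt n$. Using an optimal coupling independently in each experiment, the first sum in Condition \ref{cond:coupling} has expectation at most $50\sum_jB_j^2(1+\log n_j)^2/n_j$.

For the second sum, let $\mathbb P_j$ denote the sample mean in experiment $j$. Then
$$
\Omega_j^{-1/2}\widehat\Omega_j\Omega_j^{-1/2}-I=\mathbb P_j(\zeta_j\zeta_j^\top-I)-(\mathbb P_j\zeta_j)(\mathbb P_j\zeta_j)^\top .
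$$
Since $E\|\zeta_j\|^2=2$ and $\|\zeta_j\|\le B_j$, each of the two terms has expected squared norm at most $2B_j^2/n_j$. So the second sum has expectation at most $8\sum_jB_j^2/n_j$. Both expectations tend to zero.
\end{proof}

\end{document}
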